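# Limits to perfect sampling: the hierarchical Dirichlet-multinomial model with seven levels

Claude

*Autonomous unpublished manuscript*

## Summary

Perfect samplers exist for the two-level Dirichlet-multinomial model, and the data augmentation behind them extends to hierarchies of any depth. We prove that efficient sampling does not. For every fixed number of levels $d\ge7$, with an unrestricted number of categories, posterior sampling is NP-hard in the worst case, even approximately. So are computing posterior means to inverse-polynomial accuracy and approximating the marginal likelihood of $n$ observations within a factor $\exp(n^c)$, for any $c<1$. The result covers the standard model, with categorical observations, one concentration parameter per level, fixed gamma priors on these parameters, and a symmetric Dirichlet distribution or a Dirichlet process at the root. It also holds when the concentration parameters are supplied with the data. The main step is a six-level likelihood that is not log-concave, although the Dirichlet density is jointly log-concave to leading order. The same example shows unconditionally that, with six levels and particular known concentration parameters, the usual Gibbs samplers and any bounding chains for them can need exponential time.

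*Some key words:* Bounding chain; Computational complexity; Data augmentation; Hierarchical Dirichlet process; Log-concavity; Marginal likelihood; Perfect sampling.

## 1. The hierarchical Dirichlet-multinomial model

Nested Dirichlet distributions are a standard way to share information among groups of categorical data. They underlie the hierarchical Dirichlet process (Teh et al., 2006), and deep versions are used to smooth conditional probability tables (Petitjean et al., 2018). For two levels, Stein & Meng (2013) constructed a perfect sampler from a discrete data augmentation and a composite bounding chain, offering it as a step towards routine exact Bayesian computation. Catalano & Del Sole (2025) gave an exact sampler for the two-level hierarchical Dirichlet process under a particular gamma hyperprior. More generally, Göbel et al. (2024) showed how to turn a rapidly mixing finite Markov chain into a perfect sampler.

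One might therefore expect efficient exact sampling at every depth. The graphical model is a tree, no mixture labels are missing, and every observation reveals its category. Hardness results for general belief networks (Dagum & Luby, 1993) and for latent Dirichlet allocation (Sontag & Roy, 2011) use freely chosen conditional probability tables or topics, and this model has neither.

In this paper we show that, unless NP = RP, no posterior sampler for the model with seven or more levels runs in expected polynomial time on all datasets. The prior can be fixed in advance, so that the difficulty lies entirely in the counts and their grouping. To our knowledge this is the first hardness result for the model. The last stage of the proof follows the known strategy of encoding a maximum cut by weakly coupling gadgets that have two phases, as in Sly (2010). The main work is to show that a Dirichlet hierarchy can have such phases at all.

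Consider a rooted tree whose leaves have height 1 and whose root has height $d$, the number of levels. Each node $v$ carries a probability vector $\mu_v$ on $k$ categories, and the vector at the root is $\lambda$. Conditionally independently,

$$\mu_v\mid\mu_{\mathrm{parent}(v)}\sim\mathrm{Dir}\{\omega_h\,\mu_{\mathrm{parent}(v)}\}\qquad(v\text{ of height }h<d).\tag{1}$$

The observations at a leaf $v$ are independent draws from $\mu_v$. A dataset $y$ consists of the tree and the observations, and $n$ is the total number of observations. Every leaf is nonempty and every one of the $k$ categories is observed. Write $\theta=(\lambda,\omega)$, where $\omega=(\omega_1,\ldots,\omega_{d-1})$.

The model of Stein & Meng has $d=2$. In the hierarchical Dirichlet process, the root is a Dirichlet process with a diffuse base measure, and $\lambda$ lists the weights of the observed values. Our subject is the complexity of computing with $p(\theta\mid y)$.

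## 2. Data augmentation and some elementary datasets

Write $|x|=\sum_jx_j$ and $(a)_c=a(a+1)\cdots(a+c-1)$. If $\mu\sim\mathrm{Dir}(\omega_hx)$, then

$$E\prod_j\mu_j^{c_j}=\frac{\prod_j(\omega_hx_j)_{c_j}}{(\omega_h)_{|c|}}=\sum_z\frac{\prod_js(c_j,z_j)(\omega_hx_j)^{z_j}}{(\omega_h)_{|c|}},\tag{2}$$

where $s(c,z)$ is an unsigned Stirling number of the first kind. The $z_j$ are the augmented data of Stein & Meng (2013), or the table counts of Teh et al. (2006).

A *likelihood of height $h$* is the probability of the ordered observations below a node of height $h$, as a function of that node's vector. Repeated use of (2) shows that it is a polynomial with nonnegative coefficients in the coordinates of the observed categories. Its degree in each coordinate is at most the count of that category. Its logarithm has derivative at most $n$ in absolute value with respect to each $\log\omega_i$.

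At the root we call the exponents $z_j$ the *root counts*. A $\mathrm{Dir}(\delta)$ prior gives $\lambda\mid z\sim\mathrm{Dir}(\delta+z)$.

Placing several datasets below one node multiplies their likelihoods. We can also *attach* an observation to any node $v$, by adding a new path from $v$ to a leaf with that single observation. If its category is $j$, it contributes the factor $\mu_{vj}$.

A *link* between categories $j$ and $j'$, below a node of height $h+1$, consists of one child that has two children. Two observations of $j$ are attached to one of these, and two of $j'$ to the other. By (2), its likelihood in the two coordinates $x,x'$ is proportional to

$$xx'(1+A+A'+\vartheta AA'),\qquad A=\frac{\omega_{h-1}(\omega_hx+1)}{\omega_h+2},\quad\vartheta=\frac{\omega_h+2}{\omega_h+3},$$

with $A'$ defined likewise from $x'$. Its logarithm $g_h$ satisfies

$$\frac{\partial^2g_h}{\partial x\,\partial x'}=-\frac{\{\omega_{h-1}\omega_h/(\omega_h+2)\}^2}{(\omega_h+3)(1+A+A'+\vartheta AA')^2}<0.\tag{3}$$

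## 3. A likelihood that is not log-concave

### 3·1. Limits of likelihoods

For large $\omega_h$, the log density in (1) is, to leading order, $-\omega_h$ times a Kullback–Leibler divergence. This term is jointly concave in the parent and the child. We shall arrange for it to be linear along a segment, so that the Gaussian factor in Laplace's approximation decides the curvature. The mechanism resembles order by disorder in statistical physics (Villain et al., 1980).

In this section we write a likelihood of height $h+1$ as a function of $x=\omega_h\mu$. Let $S$ be a set of categories and $D_h=\{x\in[0,\infty)^S:|x|\le\omega_h\}$. Given $\omega_1,\ldots,\omega_h$, call a continuous function $G$ on $D_h$ *$h$-admissible* if there are likelihoods $P_K$ of height $h+1$, using only categories in $S$, and constants $c_K>0$, such that

$$c_KP_K(x)e^{-K|x|}\to G(x)\quad\text{uniformly on }D_h\tag{4}$$

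as the real parameter $K$ tends to infinity. Define

$$T_hG(a)=\int_{|x|=\omega_h}G(x)\prod_{j\in S}\frac{x_j^{a_j-1}}{\Gamma(a_j)}\,dx=\frac{\omega_h^{|a|-1}}{\Gamma(|a|)}E\{G(\omega_hX)\},\qquad X\sim\mathrm{Dir}(a).$$

This extends continuously to $[0,\infty)^S$ and does not involve $\omega_{h+1}$.

**Lemma 1.** *The following statements hold.*

(i) *For every real $s$, the function $e^{sx_j}/\Gamma(x_j)$ is $h$-admissible.*

(ii) *The product of $h$-admissible functions on disjoint sets of categories is $h$-admissible. So is the product of an $h$-admissible function on $S$ and a fixed likelihood of height $h+1$ using only categories in $S$.*

(iii) *If $G$ is $h$-admissible, then $T_hG$ is $(h+1)$-admissible for every choice of $\omega_{h+1}$.*

*Proof.* For (i), attach $y=\lceil e^{K+s}\rceil$ observations to one child. The likelihood is proportional to $(x_j)_y$, and $y^{-x_j}(x_j)_y/(y-1)!\to1/\Gamma(x_j)$ uniformly on bounded sets. For (ii), place the datasets below the same node.

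For (iii), put $u=\omega_h$ and $w=\omega_{h+1}$, and give the node carrying $P_K$ a parent. For $|a|\le w$, let $B\sim\mathrm{Be}(w-|a|,|a|)$ be independent of $X\sim\mathrm{Dir}(a)$. Up to a constant, the new likelihood is

$$E\big(e^{-KuB}\,[G\{u(1-B)X\}+o(1)]\big),\tag{5}$$

with a uniform error. For small $\eta>0$, the beta density gives

$$(Ku)^{w-|a|}E(e^{-KuB};B\le\eta)=\frac{\Gamma(w)}{\Gamma(|a|)}\{1+O(\eta)\}\,\mathrm{pr}\{\mathrm{Ga}(w-|a|,1)\le Ku\eta\}.$$

The last probability tends to one uniformly in $a$. On the same scale, the event $B>\eta$ contributes at most $(Ku)^we^{-Ku\eta}$. Since $G$ is uniformly continuous, (5) multiplied by $(Ku)^wK^{-|a|}$ converges uniformly to $u\Gamma(w)T_hG(a)$. This is (4) with $\log K$ in place of $K$. □

A *segment* is an affine map $t\mapsto x(t)$ from $\{1,2,3\}$ into the open positive orthant. For a positive function $f$ of $t$, put

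$$\Delta f=\log f(1)-2\log f(2)+\log f(3).$$

A log-concave function has $\Delta\le0$ along every segment. Exponentials of linear functions have $\Delta=0$, and $\Delta t=-q$, where $q=\log(4/3)$.

**Lemma 2.** *Let $x(t)$ be a segment with $|x(t)|=\omega_h$, and let $r$ be a vector of positive rates. Suppose that, as $\Lambda\to\infty$,*

$$G_\Lambda(x)=c_\Lambda e^{-\Lambda r\cdot x}\{G(x)+o(1)\}$$

*uniformly on $|x|=\omega_h$, where $G$ is continuous and is positive on the segment. Put*

$$a_j(t)=\Lambda r_jx_j(t),\qquad V(t)=\sum_jx_j(t)/r_j.$$

*Then $a(t)$ is a segment, and*

$$\Delta\,T_hG_\Lambda\{a(t)\}\to\Delta G\{x(t)\}-\tfrac12\Delta V.\tag{6}$$

*Proof.* Let $X_j$ be independent gamma variables with shapes $a_j(t)$ and rates $\Lambda r_j$. Then $T_hG_\Lambda\{a(t)\}$ is $c_\Lambda\prod_j(\Lambda r_j)^{-a_j(t)}$ times the integral of $G+o(1)$ against their joint density over $|x|=\omega_h$.

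The vector $X$ has mean $x(t)$, and $|X|$ has mean $\omega_h$ and variance $V(t)/\Lambda$. By Stirling's formula and Laplace's method, the integral is

$$[\Lambda/\{2\pi V(t)\}]^{1/2}\,[G\{x(t)\}+o(1)].$$

The factor preceding it is log-linear in $t$, which gives (6). □

### 3·2. The construction

Category 1 will have a coordinate proportional to $t$, and observing it costs $-q$. By (6), we recover $q/2$ at each node where this category dominates $V$. The other categories serve to keep $|x(t)|$ constant.

**Proposition 1.** *There are rational numbers $\omega_1^*,\ldots,\omega_5^*$, a likelihood $P$ of height 6 on eight categories, and a segment $\mu(t)$ with $|\mu(t)|<1/4$, such that $\Delta P\{\mu(t)\}>0$.*

*Proof.* Fix a small rational $\epsilon>0$. We apply Lemma 2 four times. Each time, the integer $\Lambda$ is chosen last, so large that the error in (6) is below $\epsilon$. The resulting segment $a(t)$ is renamed $x(t)$ in the next step. Constants in $O(\epsilon)$ are absolute.

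*Step 1.* Take $\omega_1=\epsilon$, $x(t)=(\epsilon^2t,\ \epsilon-\epsilon^2t)$, $r=(1,\epsilon^{-2})$ and

$$G_\Lambda=e^{-\Lambda r\cdot x}/\{\Gamma(x_1)\Gamma(x_2)\}.$$

Since $1/\Gamma(x)=x\{1+O(x)\}$ near zero, both $\Delta G$ and $\Delta V$ equal $-q+O(\epsilon)$. We obtain a 2-admissible $G_2=T_1G_\Lambda$ with

$$\Delta G_2=-q/2+O(\epsilon).$$

On the new segment $x_1\propto t$ and $\Delta x_2=O(\epsilon)$.

*Step 2.* We next make the other coordinates small relative to $x_1$ without changing the curvature. Introduce category 3, with $x_3(t)=\omega_2-x_1(t)-x_2(t)$. Because $(\log\Gamma)''$ tends to zero, we can choose the integer $\omega_2$ so large that $\Delta\Gamma(x_3)=O(\epsilon)$ and $x_1(3)\le\epsilon\omega_2$.

On categories 2 and 3, consider the 2-admissible function

$$H=T_1\big[e^{-Mx_2}/\{\Gamma(x_2)\Gamma(x_3)\}\big].$$

As $M\to\infty$ its defining integral concentrates at $x_2=0$, and

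$$H(a_2,a_3)\sim\frac{a_2\,M^{-a_2-1}\,\epsilon^{a_3-1}}{\Gamma(\epsilon)\Gamma(a_3)}.$$

Fix $M$ so large that $\Delta H\{x_2(t),x_3(t)\}=O(\epsilon)$, and let $P_K$ approximate $H$ as in (4).

Choose $0<\rho<1$ with $\rho\omega_2\le\epsilon x_1(1)$, and put

$$r=(1,\rho,\rho),\qquad G_\Lambda=G_2(x_1,x_2)\,P_{\Lambda(1-\rho)}(x_2,x_3)/\Gamma(x_3).$$

This function is 2-admissible by Lemma 1. On $|x|=\omega_2$, the factor $e^{\Lambda(1-\rho)(x_2+x_3)}$ is proportional to $e^{-\Lambda r\cdot x}$, so Lemma 2 applies with $G=G_2H/\Gamma(x_3)$. Here $V=x_1+(\omega_2-x_1)/\rho$, whence $\Delta V=O(\epsilon)$. We obtain a 3-admissible $G_3$ with

$$\Delta G_3=-q/2+O(\epsilon).$$

On the new segment $x_1\propto t$ and $x_2+x_3\le\epsilon x_1$.

*Step 3.* Introduce $x_4(t)=\omega_3-x_1(t)-x_2(t)-x_3(t)$, with the integer $\omega_3$ so large that $\Delta\Gamma(x_4)=O(\epsilon)$. Choose $R\ge\omega_3/\{\epsilon x_1(1)\}$, and put

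$$r=(1,1,1,R),\qquad G_\Lambda=G_3\,e^{-\Lambda(R-1)x_4}/\Gamma(x_4).$$

Now $V=x_1\{1+O(\epsilon)\}$. We obtain a 4-admissible $G_4$ with $\Delta G_4=O(\epsilon)$, on a segment with $x_1\propto t$.

*Step 4.* We use two copies of $G_4$ that share only category 1. Introduce categories 5, 6 and 7, with $x_{j+3}(t)=x_j(t)$ for $j=2,3,4$. Let coordinate 0 represent all unobserved categories, and put

$$x_0(t)=7\omega_4/8+x_1(t),\qquad x_8(t)=\omega_4-\sum_{j=0}^7x_j(t).$$

Choose the integer $\omega_4$ so large that $x_8>0$ and $\Delta\Gamma(x_8)=O(\epsilon)$. Choose a new integer $R\ge\omega_4/\{\epsilon x_1(1)\}$.

Let $P_K$ and $\tilde P_K$ approximate $G_4$ and $1/\Gamma(x_8)$ as in (4). With $K=\Lambda(R-1)$, the function

$$G_\Lambda=P_K(x_1,x_2,x_3,x_4)\,P_K(x_1,x_5,x_6,x_7)\,\tilde P_K(x_8)$$

is a likelihood of height 5. On $\sum_{j=0}^8x_j=\omega_4$, its exponential factor is proportional to $e^{K(x_1-x_0)}$. Lemma 2 therefore applies to these nine coordinates, with

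$$r_0=2R-1,\qquad r_1=1,\qquad r_2=\cdots=r_8=R.$$

We have $\Delta G=O(\epsilon)$ and $V=x_1\{1+O(\epsilon)\}$. Hence $\Delta T_4G_\Lambda=q/2+O(\epsilon)$, which is positive for small $\epsilon$.

Finally,

$$\sum_{j=0}^8a_j(t)=\Lambda\{R\omega_4+7(R-1)\omega_4/8\}$$

does not depend on $t$. Take this number as $\omega_5$. On $\sum_{j=0}^8 a_j=\omega_5$, the function $\Gamma(\omega_5)\omega_4^{1-\omega_5}T_4G_\Lambda(a)$ is exactly the likelihood of height 6 obtained by adding a parent with vector $a/\omega_5$. Since $r_0$ is the largest rate, $a_0(t)/\omega_5>7/8$, so the eight observed categories have total mass below $1/4$. □

## 4. A symmetric posterior with separated modes

Take eighteen categories $1,\ldots,9,1',\ldots,9'$. From now on $x$ and $x'$ denote the unscaled probabilities of the two halves at a node of height 6. Put

$$x_0=1-|x|-|x'|,\qquad\zeta_j=\log(x_j/x_0),\qquad\zeta_{j'}=\log(x'_j/x_0).$$

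A dataset is *symmetric* if exchanging the two halves leaves it unchanged.

**Proposition 2.** *There are finitely many symmetric datasets with likelihoods $P_r$ of height 6, numbers $\kappa_r>0$, a category $p$, and constants $b>0$ and $b_0$ with the following property. At $\omega_1^*,\ldots,\omega_5^*$, every maximizer of*

$$U(x,x')=\sum_r\kappa_r\log P_r(x,x')+\log x_0\tag{7}$$

*has $\{\zeta_p,\zeta_{p'}\}=\{b_0-b,\ b_0+b\}$. The likelihoods $P_r$ include $x_jx_j'$ for each $j$.*

*Proof.* Extend the segment of Proposition 1 by a ninth coordinate so that $|x(t)|=1/4$, and let $x^\circ=x(2)$. Choose $M$ so large that

$$f(x)=2M\log P(x)+\sum_{j=1}^9g_5(x_j,x_j)$$

has a positive second difference on this segment.

A child with $y$ observations of one category has a loglikelihood that is, up to an additive constant, a positive multiple of

$$\ell(\xi)=\frac{\log\{(\omega_5\xi)_y/(y-1)!\}}{\omega_5\log y}=\xi+\frac{\log\xi+O(1)}{\omega_5\log y},$$

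uniformly for $0<\xi\le1$. For $s\in\mathbb R^9$ with Euclidean norm $\|s\|\le K$, define

$$U_s(x,x')=M\log\{P(x)P(x')\}+\sum_jg_5(x_j,x_j')+\sum_j(2K+s_j)\{\ell(x_j)+\ell(x_j')\}+K\log x_0.$$

All the coefficients are positive, and $U_s$ tends to $-\infty$ at the boundary, uniformly in $s$. On the diagonal,

$$U_s(x,x)=f(x)+K\{\log(1-2|x|)+4|x|\}+2s\cdot x+e_s(x).\tag{8}$$

For fixed $K$, as $y\to\infty$, the error $e_s$ is bounded above by $o(1)$ everywhere and tends to zero on compact interior sets, uniformly in $s$.

Choose first $K$ and then $y$ large. The function (8) has a positive second difference on the segment, so $x^\circ$ never maximizes it. The function $f$ is bounded above, and the term in braces is largest at $|x|=1/4$. If $\|s\|=K$ and $\hat x$ maximizes (8), comparison with the point $x^\circ+K^{-3/2}s$ therefore gives

$$s\cdot(\hat x-x^\circ)\ge K^{1/2}-O(1)>0.\tag{9}$$

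Suppose that the maximizer $\hat x(s)$ were unique for every $s$. It would then be continuous in $s$. By Brouwer's theorem, the map

$$s\mapsto K\{x^\circ-\hat x(s)\}/\|x^\circ-\hat x(s)\|$$

would have a fixed point, contradicting (9). Hence, for some $s$, the function (8) has distinct maximizers $\hat x$ and $\tilde x$.

By symmetry, (3) and the concavity of the logarithm,

$$2U_s(\hat x,\tilde x)>U_s(\hat x,\hat x)+U_s(\tilde x,\tilde x).$$

Thus the maximum of $U_s$ strictly exceeds its maximum on the diagonal. This remains true after adding the weighted loglikelihoods

$$\sum_j\alpha_j\log(x_jx_j')+\sum_j\beta_j\log\{x_j(1+\omega_5x_j)\,x_j'(1+\omega_5x_j')\}$$

with sufficiently small positive $\alpha_j,\beta_j$.

The resulting maximum is a convex function of $(\alpha,\beta)$, so we can choose a point at which it is differentiable. Each added logarithm then has the same value at all maximizers. These values determine $x_jx_j'$ and $x_j+x_j'$, and hence determine $x_0$ and every unordered pair $\{x_j,x_j'\}$. At least one pair has distinct elements, and we call its index $p$. Dividing by $K$ gives (7). □

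This already limits the usual algorithms. Call an update of the augmented model *local* if it preserves the posterior and either leaves $\lambda$ fixed or changes each root count by at most $n^{1/2}$. This includes drawing $\lambda$ given the augmented data, drawing all the augmented data given $\lambda$, and reseating one observation.

**Corollary 1.** *Let $d=6$ and $k=19$, with known $\omega_1^*,\ldots,\omega_5^*$ and a fixed symmetric Dirichlet prior. There are $c>0$ and datasets of arbitrarily large size $n$ on which every fixed or independently randomized sequence of local updates needs at least $e^{cn}$ updates to mix. Any bounding chain for such a sequence has expected coalescence time at least $e^{cn}$.*

*Proof.* Use $\lceil\kappa_rN\rceil$ copies of each dataset in Proposition 2, and attach $N$ observations of category 0 to the root. Then $n\asymp N$, and the posterior mass outside any fixed neighbourhood of the maximizers of $U$ is exponentially small.

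The root counts $z_p,z_{p'}$ are at least a constant times $N$. By concentration of $\lambda\mid z$, the event

$$|\log(\lambda_p/\lambda_{p'})|\ge b,\qquad|\log(\lambda_p/\lambda_{p'})-\log(z_p/z_{p'})|\le b/2$$

has posterior probability at least $1-e^{-c'N}$ for some $c'>0$.

A local update between two such states cannot change the sign of $\lambda_p-\lambda_{p'}$, and each sign has probability $1/2$. A chain started from the posterior conditioned on either sign therefore keeps that sign for $T$ updates with probability at least $1-2(T+1)e^{-c'N}$. This gives the mixing bound. It also gives the coalescence bound, since coalescence forces the two chains to meet. □

## 5. Theoretical results: hardness of posterior computation

### 5·1. The main theorem

We require only that the prior does not give extremely little mass to small neighbourhoods.

*Property 1.* There is a polynomial $Q$ such that, for all $k$ and $B\ge2$, all probability vectors $\lambda^\circ$ and all $\omega^\circ\in[1/B,B]^{d-1}$, the set

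$$\{\lambda_j\ge(1-1/B)\lambda_j^\circ\ \text{for all }j,\quad|\log(\omega_h/\omega_h^\circ)|\le1/B\ \text{for all }h\}$$

has prior probability at least $e^{-Q(k,B)}$.

This holds for $\lambda\sim\mathrm{Dir}(\delta,\ldots,\delta)$ with fixed $\delta>0$ and independent fixed gamma priors on the $\omega_h$. Indeed, the set of $\lambda$ contains a copy of the simplex scaled by $1/(2B)$, on which every coordinate is at least $1/(2kB)$.

For a Dirichlet process root with total mass $\gamma$, first attach one observation of each category to the root. Their weights and the remaining mass then have the $\mathrm{Dir}(1,\ldots,1,\gamma)$ distribution, which we treat as the prior. Property 1 again holds, whether $\gamma$ is fixed or has a fixed gamma prior. These extra observations change the log marginal likelihood by $O(k\log k)$.

**Theorem 1.** *Fix $d\ge7$ and a prior satisfying Property 1, or the hierarchical Dirichlet process with independent fixed gamma priors on $\omega_1,\ldots,\omega_{d-1}$. Let the number of categories be unrestricted. Unless NP = RP, no randomized algorithm performs any of the following tasks on all datasets:*

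(a) *in expected time polynomial in $n$ and $1/\epsilon$, output a vector that can be coupled with a posterior draw of $\lambda$ so that, with probability at least $1/2$, all their coordinates agree within $\epsilon$;*

(b) *in expected time polynomial in $n$ and $1/\epsilon$, estimate a specified $E(\lambda_j\mid y)$ within $\epsilon$, with probability at least $3/4$;*

(c) *for a fixed $c<1$, in expected time polynomial in $n$, estimate the marginal likelihood within a factor $\exp(n^c)$, with probability at least $3/4$.*

*The same conclusions hold, under the same priors for $\lambda$, if $\omega$ is known and supplied with the data. For $d=7$, one may then take $\omega_1,\ldots,\omega_5$ to be absolute constants and $\omega_6$ an integer at most $n$.*

Part (a) includes every perfect sampler with polynomial expected running time. It suffices to treat $d=7$: in a deeper tree we attach all observations within the top seven levels, and the remaining concentration parameters do not enter the likelihood.

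For a graph $\mathcal G$ and signs $\sigma_i\in\{-1,1\}$ on its vertices, let $\mathrm{cut}_{\mathcal G}(\sigma)$ count the edges whose endpoints have opposite signs. Its maximum $\mathrm{mc}(\mathcal G)$ is at least half the number of edges. We use the theorem of Håstad (2001) that approximating $\mathrm{mc}(\mathcal G)$ within any fixed factor smaller than $17/16$ is NP-hard.

### 5·2. Encoding a graph

The function

$$\phi(v)=\log v-2\int_0^1\log(v+s)\,ds$$

is strictly concave in $\log v$ and tends to $-\infty$ at zero and infinity. Let $v^*$ be its maximizer.

Fix a small $\eta\in(0,b/2)$. The maximizers of (7) stay in a compact interior set under small changes of the $\kappa_r$. We can therefore choose rational $\tau_r$ close to $v^*\kappa_r$ such that every maximizer of

$$\tilde U=\sum_r(\tau_r/v^*)\log P_r+\log x_0$$

has $(\zeta_p,\zeta_{p'})$ within $\eta$ of $(b_0+b,b_0-b)$ or of $(b_0-b,b_0+b)$. For $h=1,\ldots,5$, choose positive integers $A_h,B_h$ with

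$$\frac{B_h}{A_h+B_h}=f_h^*=1-\prod_{i=h}^5\frac{\omega_i^*}{\omega_i^*+1}.$$

Let $\mathcal G$ have $m$ vertices and $e\ge1$ edges. Put $N=m^6$, $Y=m^9$ and $\omega_6^*=\lceil v^*N\rceil$. Each vertex $i$ has eighteen categories of its own, and there are $N$ auxiliary categories. Below the root, place the following data.

(A) For each vertex, one child carrying $\lceil\tau_rN\rceil$ copies of each dataset of Proposition 2, on that vertex's categories.

(B) For each vertex category, $Y$ observations attached to the root.

(C) For each edge $\{i,l\}$, a link between $(i,p)$ and $(l,p)$, and a link between $(i,p')$ and $(l,p')$.

(D) A total of $m^2$ copies of the following calibration data:

- two children, each with one observation of every auxiliary category attached;
- for each auxiliary $j$, a child with the pair of observations $(j,j)$ attached;
- for each auxiliary $j$ and each $h\le5$, $A_h$ pairs $(j,j+1\bmod N)$ and $B_h$ pairs $(j,j)$, each attached to a node of height $h$ on its own path from the root.

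This dataset has $n_0=O(m^{10})$ observations. Let $L_{\mathcal G}(\theta)$ be its loglikelihood. Let $L^*_{\mathcal G}$ be the supremum over $|\lambda|\le1$ and over all $\omega$, or with $\omega=\omega^*$ in the known case.

**Proposition 3.** *There are constants $w,C>0$, independent of $\eta$, such that the following holds for large $m$. Suppose that $L_{\mathcal G}(\theta)\ge L_{\mathcal G}^*-m^{-70}$, and let $\sigma_i$ be the sign of $\lambda_{ip}-\lambda_{ip'}$. Then $\omega_h/\omega_h^*=1+o(1)$ for all $h$, and $|\lambda_{ip}-\lambda_{ip'}|\asymp m^{-5}$ for all $i$. Moreover, every graph $\mathcal G'$ with the same vertices and degrees satisfies*

$$L^*_{\mathcal G'}\ge L_{\mathcal G}(\theta)+wm^{-16}\{\mathrm{mc}(\mathcal G')-\mathrm{cut}_{\mathcal G}(\sigma)-C\eta e\}.\tag{10}$$

*Proof.* All estimates below are uniform over the graph and over such $\theta$.

*Step 1: location of $\lambda$.* Let $Z_j=\lambda_j\,\partial L_{\mathcal G}/\partial\lambda_j$, the conditional mean of the root count. By Jensen's inequality, replacing $\lambda$ by $Z/|Z|$ increases $L_{\mathcal G}$ by at least $\sum_jZ_j\log\{Z_j/(|Z|\lambda_j)\}$. This gain is at most $m^{-70}$, so Pinsker's inequality gives

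$$\lambda_j=Z_j/|Z|+O(m^{-35}).\tag{11}$$

Counting degrees, $Z_j=Y+O(N)$ for a vertex category and $Z_j=O(m^2)$ for an auxiliary category. Put $\bar\lambda=Y/|Z|\sim1/(18m)$. Then

$$\lambda_j=\bar\lambda\{1+O(m^{-3})\}\ \ \text{(vertex categories)},\qquad N\lambda_j=O(m^{-2})\ \ \text{(auxiliary categories)}.\tag{12}$$

*Step 2: location of $\omega$.* This step is needed only when $\omega$ is unknown. We compare $\theta$ with $(\lambda,\omega^*)$.

The loglikelihood of (A) and (C) is always nonpositive, and at $(\lambda,\omega^*)$ it is at least $-O(mN)$. To see this for (A), restrict each child's vector to a fixed compact interior set. There its data have probability $e^{-O(N)}$. Its Dirichlet density is also at least $e^{-O(N)}$, because all the shape parameters exceed one. Each link in (C) costs $O(\log m)$. Since (B) does not involve $\omega$, the loglikelihood of (D) at $\theta$ is at least its value at $(\lambda,\omega^*)$ minus $O(mN)$.

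Put $f_h=1-\prod_{i=h}^6\omega_i/(\omega_i+1)$. A pair attached at height $h$ has likelihood $(1-f_h)\lambda_j\lambda_l$ if $j\ne l$, and $\lambda_j\{f_h+(1-f_h)\lambda_j\}$ if $j=l$. Divide the loglikelihood of (D) by $m^2N$ and discard terms free of $\omega$. By (12), what remains is

$$\frac2N\sum_{i=0}^{N-1}\log\frac{\omega_6}{\omega_6+i}+\log\Big\{\frac N{\omega_6+1}+o(1)\Big\}+\sum_{h=1}^5\big[A_h\log(1-f_h)+B_h\log\{f_h+o(1)\}\big],$$

where the $o(1)$ terms are nonnegative.

With $v=\omega_6/N$, the first two terms together converge locally uniformly to $\phi(v)$. They tend to $-\infty$ along any sequence with $m\to\infty$ and $v\to0$ or $v\to\infty$. The $h$th term of the last sum approaches its maximum only if $f_h\to f_h^*$. At $\omega^*$ all these maxima are attained up to $o(1)$. Hence $v\to v^*$ and $f_h\to f_h^*$, which gives $\omega_h/\omega_h^*\to1$.

*Step 3: each vertex chooses a mode.* Fix a vertex $i$. Put $a_j=\omega_6\lambda_{ij}$ for its eighteen categories, $a_0=\omega_6-\sum_ja_j$, and $\bar a=\omega_6\bar\lambda\asymp m^5$. Given $\theta$ and the data, the vector at its child in (A) has density proportional to

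$$\prod_rP_r^{\lceil\tau_rN\rceil}\ x_0^{a_0-1}\prod_jx_j^{a_j-1},\tag{13}$$

where $j$ runs over both halves.

The logarithm of (13), divided by $\omega_6$, converges to $\tilde U$ uniformly on compact interior sets. By the last assertion of Proposition 2, it is also bounded above by a positive constant times $\log x_0+\sum_j\log x_j$. Thus (13) concentrates on the maximizers of $\tilde U$, and the $\zeta_j$ are uniformly integrable. Write $E_i$ and $\mathrm{var}_i$ for its moments.

Replace $(\lambda_{ip},\lambda_{ip'})$ by $(\lambda_{ip}+\bar\lambda s,\lambda_{ip'}-\bar\lambda s)$. The likelihood is a polynomial with nonnegative coefficients and degree at most $n_0$, so the third derivative of $L_{\mathcal G}$ in $s$ is $O(n_0^3)$ for $|s|\le1/2$. Comparing $s=0$ with $s=\pm n_0^{-3}$ shows that the second derivative at zero is bounded above by a constant.

Let $\psi$ be the digamma function. Direct differentiation of (A), (B) and (C) shows that this second derivative equals

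$$\bar a^2\{\mathrm{var}_i(\zeta_p-\zeta_{p'})-\psi'(a_p)-\psi'(a_{p'})\}+O(Y).$$

Hence $\mathrm{var}_i(\zeta_p-\zeta_{p'})=O(1/m)$. One of the two groups of maximizers therefore carries probability $1-o(1)$, and for some sign $\sigma_i$,

$$E_i\zeta_p=b_0+\sigma_ib+O(\eta),\qquad E_i\zeta_{p'}=b_0-\sigma_ib+O(\eta).$$

Differentiating once and using (12) gives

$$Z_{ij}=Y+a_j\{E_i\zeta_j-\psi(a_j)+\psi(a_0)\}+O(m)=Y+\bar a\{E_i\zeta_j-\log\bar\lambda+o(1)\}.$$

By (11), there is a number $\lambda^c$, common to all vertices, such that

$$\lambda_{ip}=\lambda^c+D\{\sigma_i+O(\eta)\},\qquad\lambda_{ip'}=\lambda^c-D\{\sigma_i+O(\eta)\},\tag{14}$$

where $D=b\bar a\bar\lambda/Y\sim bv^*m^{-5}/324$. For small $\eta$, these signs agree with those in the statement.

*Step 4: the links measure the cut.* Exchanging the two halves of a vertex's coordinates reverses its sign. It leaves the likelihoods of (A), (B) and (D) exactly unchanged. By (3), for $\xi,\xi'=O(1/m)$,

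$$g_6(\xi,\xi')=g_6(\xi,\lambda^c)+g_6(\lambda^c,\xi')-g_6(\lambda^c,\lambda^c)-\frac{\omega_5^2}{\omega_6}\{1+o(1)\}(\xi-\lambda^c)(\xi'-\lambda^c).$$

Summed over (C), the first three terms depend only on the degrees and on the unordered pairs $\{\lambda_{ip},\lambda_{ip'}\}$. By (14), the last terms for the two links of an edge $\{i,l\}$ sum to

$$\frac{4\omega_5^2D^2}{\omega_6}\{1(\sigma_i\ne\sigma_l)-\tfrac12+O(\eta)\}.$$

The prefactor is asymptotic to $wm^{-16}$, where $w=4v^*(b\omega_5^*/324)^2$. Replace $\mathcal G$ by $\mathcal G'$, and exchange halves so that the signs give a maximum cut of $\mathcal G'$. This proves (10). □

### 5·3. From the likelihood to the posterior

*Proof of Theorem 1.* Place $J$ copies of the dataset below the same root, so that the loglikelihood is $JL_{\mathcal G}$. Choose $\theta^\circ$ whose loglikelihood is within $m^{-70}/4$ of $L^*_{\mathcal G}$. Since the likelihood increases in each $\lambda_j$, we may assume $|\lambda^\circ|=1$. By Proposition 3, its concentration parameters and their reciprocals are polynomially bounded.

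By the degree and derivative bounds in § 2, $L_{\mathcal G}\ge L_{\mathcal G}(\theta^\circ)-O(n_0/B)$ throughout the set in Property 1. Taking $B=m^{81}$ shows that the set $\{L_{\mathcal G}\ge L^*_{\mathcal G}-m^{-70}/2\}$ has prior probability at least $e^{-Q_1(m)}$, for some polynomial $Q_1$. Consequently,

$$\mathrm{pr}(L_{\mathcal G}<L_{\mathcal G}^*-m^{-70}\mid y)\le\exp\{Q_1(m)-Jm^{-70}/2\},\tag{15}$$

$$L_{\mathcal G}^*-m^{-70}/2-Q_1(m)/J\ \le\ J^{-1}\log p(y)\ \le\ L_{\mathcal G}^*.\tag{16}$$

Take $J$ to be a sufficiently large power of $m$. The dataset has size $n=O(Jm^{10})$ and can be constructed in polynomial time.

For (a), take $\epsilon=m^{-6}$. By (15) and Proposition 3, with probability at least $1/2-o(1)$ the output reveals the signs of a parameter to which (10) applies. Taking $\mathcal G'=\mathcal G$ gives

$$\mathrm{cut}_{\mathcal G}(\sigma)\ge\mathrm{mc}(\mathcal G)-C\eta e-o(1)\ge\{1-2C\eta-o(1)\}\,\mathrm{mc}(\mathcal G).$$

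For small $\eta$, Håstad's theorem then implies NP = RP.

For (b), $E(\lambda_j\mid y)$ is the predictive probability that a further observation attached to the root has category $j$. Boost the success probability by taking medians, and use sufficiently small inverse-polynomial error. We can then simulate any polynomial number of such observations in sequence, with total variation error $o(1)$. Their empirical frequencies approximate a posterior draw of $\lambda$ to any prescribed inverse-polynomial accuracy. This performs task (a).

For (c), enlarge $J$ so that $n^c/J\le m^{-70}$. By (16), the algorithm estimates $L^*_{\mathcal G}$ within $O(m^{-70})$. Applying (10) in both directions to two graphs with the same degrees gives

$$L^*_{\mathcal G'}-L^*_{\mathcal G}=wm^{-16}\{\mathrm{mc}(\mathcal G')-\mathrm{mc}(\mathcal G)+O(\eta e)\}.$$

Given a graph $\mathcal G_0$ with $e_0$ edges, let $\mathcal G$ be two disjoint copies of it, and let $\mathcal G'$ be its bipartite double cover. The degrees agree, $\mathrm{mc}(\mathcal G)=2\,\mathrm{mc}(\mathcal G_0)$ and $\mathrm{mc}(\mathcal G')=2e_0$. Using a fixed rational approximation to $w$, we can thus estimate $\mathrm{mc}(\mathcal G_0)$ within a factor $1+O(\eta)$. This puts NP in BPP, which implies NP = RP. □

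## 6. Concluding remarks

Stein & Meng (2013) showed that alternating two slow bounding chains can produce a fast one. Corollary 1 shows that no composition of local updates achieves this on all six-level datasets. At seven levels, Theorem 1 excludes every efficient general algorithm unless NP = RP, whatever its parameterization or data augmentation. The same obstacle faces empirical Bayes methods, since by Proposition 3 a sufficiently accurate maximizer of the likelihood reveals a nearly maximum cut.

These are worst-case results. The constants in Proposition 1 are extremely large, because each use of Lemma 1(iii) replaces $K$ by $\log K$. We make no claim about data drawn from the model. Nor do we claim that seven is the smallest number of levels at which hardness occurs.

Some growth in the number of categories is necessary, at least when the concentration parameters are known. For fixed $k$, every likelihood has at most $(n+1)^k$ monomials, and (2) gives an exact polynomial-time recursion at any depth. When $k$ is unrestricted and there are seven or more levels, a polynomial running-time guarantee must rest on assumptions about the data or on a more restrictive model.
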